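\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tilO}{\widetilde{O}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Gaussian Width and Optimal Bayes Regret\\ in Combinatorial Semi-Bandits}
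\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study combinatorial semi-bandits whose vector of mean rewards is random. Under a standard Gaussian prior we show that, for every arm set $\X\subseteq\{0,1\}^d$, the optimal Bayes regret is $(\frac12+o(1))\,w(\X)\log^2T$, where $w(\X)$ is the Gaussian width of $\X$. Thompson sampling attains this constant and no adaptive policy improves on it. We then turn to finite horizons and prove that the Bayes regret of Thompson sampling is at most $d\cdot\mathrm{polylog}(dT)$ for every $T$ and every $\X$. Neither the size nor the number of the arms enters this bound, which is optimal up to logarithms in the worst case over $\X$. Finally, we give an experimental design algorithm that achieves the same finite-time rate without knowing the prior, for every distribution on $[-1,1]^d$ with bounded conditional densities, using only a linear maximization oracle. Both finite-time results follow from a new inequality: on a random instance, the squared Gaussian width of the $\epsilon$-optimal arms under an optimal design is typically $\tilO(\epsilon d)$, whatever the combinatorial structure.
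\end{abstract}

\section{INTRODUCTION}

In a combinatorial semi-bandit, an agent repeatedly selects a feasible subset of $d$ items, such as a path, a matching or a spanning tree, and observes a noisy reward for each item selected. The feasible subsets, called arms, form a set $\X\subseteq\{0,1\}^d$ that is usually exponentially large. A basic problem is to understand how the regret depends on the geometry of $\X$.

\citet{wagenmaker2021} approached this problem through the Gaussian width. They replaced the union bound over arms with a bound on the supremum of a Gaussian process and obtained regret $\tilO((d\log T+\bar\gamma)/\Delta_{\min}+dk)$. Here $k$ is the size of the largest arm, $\Delta_{\min}$ is the smallest gap, and $\bar\gamma$ is a squared Gaussian width under an optimal design. Their work raises two questions. First, is a Gaussian width intrinsic to the problem, so that every adaptive policy must pay for it on every arm set? For worst-case rewards there is evidence against this: in best arm identification with bandit feedback, adaptivity can beat the width by a polynomial factor \citep{maiti2026}. Second, what does the combinatorial structure cost at moderate horizons? The term $\bar\gamma$ can be of order $dk$, and every general finite-time bound we know of in the literature grows polynomially with $k$ or with $\log|\X|$.

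We answer both questions for random reward vectors. The arm set remains arbitrary, and the randomness may be a small perturbation of an adversarially chosen vector. Our contributions are the following.
\begin{itemize}
\item We determine the optimal Bayes regret of every arm set to leading order, constant included. Under the prior $\cN(0,I)$ it is $\frac12w(\X)\log^2T$, and Thompson sampling attains it. This carries the $\log^2T$ law of \citet{lai1987} from multi-armed bandits to all combinatorial structures and identifies its constant as a Gaussian width.
\item We prove that Thompson sampling has Bayes regret $\tilO(d/\sigma)$ at every horizon, under any prior $\cN(\mu,\sigma^2I)$ with $\sigma\le1$. Earlier analyses of Thompson sampling give $\tilO(\sqrt{dkT})$.
\item We give an oracle-efficient algorithm with expected regret $\tilO(\phi d)$ under any unknown distribution on $[-1,1]^d$ whose conditional densities are at most $\phi$. This is optimal up to logarithms, and smaller by a factor $k$ than what follows from averaging known gap-dependent bounds.
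\item Behind the last two results is an inequality for the Gaussian width of the near-optimal solutions of any $0/1$ optimization problem with random weights. It can be viewed as an isolation lemma for widths.
\end{itemize}

\section{PRELIMINARIES}

Let $\X\subseteq\{0,1\}^d$ with $|\X|\ge2$, and let $k=\max_{x\in\X}\|x\|_1$. We identify an arm with its set of items. Logarithms are natural, $\circ$ is the coordinate-wise product, $g$ denotes an $\cN(0,I_d)$ vector, and $c$ denotes absolute constants. The notation $\tilO$ hides logarithmic factors. Write $h(\theta)=\max_{x\in\X}x^\top\theta$. A linear maximization oracle returns an arm attaining this maximum.

A vector $\theta\in\mathbb{R}^d$ is drawn once and hidden from the agent. In round $t$ the agent pulls $x_t\in\X$ and observes $y_{t,i}=\theta_i+\eta_{t,i}$ for each $i\in x_t$, where the $\eta_t\sim\cN(0,I)$ are independent. Let $x_*$ be the optimal arm and $\Delta_x=h(\theta)-x^\top\theta$ the gap of $x$. The Bayes regret is
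\[
\BR_T=\E\sum_{t=1}^T\Delta_{x_t},
\]
where the expectation includes the draw of $\theta$. We write $\BR_T^*$ for its infimum over all policies, which may know $T$ and the law of $\theta$.

\begin{definition}
For $\phi\ge1$, the vector $\theta$ is \emph{$\phi$-smooth} if, for each $i$, the conditional law of $\theta_i$ given the other coordinates has a density bounded by $\phi$.
\end{definition}

This is the usual model for the smoothed analysis of discrete optimization \citep{beier2006}, with dependence between coordinates allowed. Under it, distinct arms have distinct values almost surely. Our Gaussian priors are $\cN(\mu,\sigma^2I)$ with $\mu\in\mathbb{R}^d$ arbitrary and $\sigma\in(0,1]$. They are $(1/\sigma)$-smooth.

Under such a prior, let $\F_t$ be the history before round $t$ and $N_{t,i}=\sum_{u<t}x_{u,i}$. The posterior is $\cN(\hat\theta_t,\mathrm{diag}(v_t))$, where
\[
v_{t,i}=\frac1{\sigma^{-2}+N_{t,i}},\qquad \hat\theta_{t,i}=v_{t,i}\Big(\frac{\mu_i}{\sigma^2}+\sum_{u<t:\,i\in x_u}y_{u,i}\Big).
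\]
\emph{Thompson sampling} draws a fresh $g_t\sim\cN(0,I)$, sets $\tilde\theta_t=\hat\theta_t+\sqrt{v_t}\circ g_t$, and pulls $x_t=\argmax_{x\in\X}x^\top\tilde\theta_t$. It makes one oracle call per round.

We use two widths. The first is the ordinary Gaussian width $w(\X)=\E h(g)$. The second is the squared width of a set $\Y\subseteq\X$ under the best semi-bandit design supported on $\Y$:
\[
\gamma(\Y)=\inf_{q\in\conv(\Y)}\Big(\E\max_{x\in\Y}\sum_{i\in x}\frac{g_i}{\sqrt{q_i}}\Big)^2 .
\]
Here $q_i$ is the probability that the design observes item $i$, and it must be positive for each item used by $\Y$. With $\X_\epsilon=\{x\in\X:\Delta_x\le\epsilon\}$, the complexity measure of \citet{wagenmaker2021} is $\bar\gamma=\sup_{\epsilon>0}\gamma(\X_\epsilon)$.

\section{MOTIVATING EXAMPLES}

We begin with examples that show what is lost by existing bounds and what one can hope to prove.

Consider perfect matchings in the complete bipartite graph $K_{m,m}$, so that $d=m^2$ and $k=m$. Matching the rows greedily, and bounding each row by its maximum, shows that $w(\X)$ is of order $m\sqrt{\log m}$. By symmetry and convexity the uniform design is optimal, so $\bar\gamma\ge m\,w(\X)^2$, which is of order $m^3\log m$. Under a standard Gaussian prior, our results give regret $\tilO(m^2)$ at all horizons, and regret of order $m\sqrt{\log m}\,\log^2T$ in the limit.

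On a random instance few arms are nearly optimal, so it is tempting to apply a union bound to $\X_\epsilon$ alone. This is not enough. Take $\X=\{0,1\}^d$ and $\theta$ uniform on $[-1,1]^d$. On the order of $\sqrt d$ items can be flipped freely at total cost $1$, so the union bound $\gamma(\X_1)\le c\,d\log|\X_1|$ gives no better than $d^{3/2}$. We will show that $\gamma(\X_1)$ is typically $\tilO(d)$, for this arm set and for every other.

The next result shows that the width is an obstruction at every horizon, and that linear dependence on $d$ is the best possible for general arm sets.

\begin{proposition}\label{prop:lower}
\emph{(i)} If $\theta\sim\cN(0,\sigma^2I)$, then for every $\X$ and $T$,
\[
\BR_T^*\ge\frac{w(\X)}{2\sigma}\log(1+\sigma^2T).
\]
For $\X=\{0,1\}^d$ we have $w(\X)=d/\sqrt{2\pi}$.

\emph{(ii)} If $\X=\{0,1\}^d$ and $\theta$ is uniform on $[-\frac1{2\phi},\frac1{2\phi}]^d$, then $\BR_T^*\ge\phi d/14$ for $T\ge\phi^2$.
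\end{proposition}

A bound of order $d$ must also make real use of the feedback model.

\begin{proposition}\label{prop:bandit}
Let $\X=\{0,1\}^d$ and $\theta\sim\cN(0,I)$. If the agent observes only $x_t^\top\theta$ plus $\cN(0,1)$ noise, every policy has Bayes regret at least $d^2/30$ for $T\ge d/4$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:lower}.

\section{OPTIMAL REGRET ON RANDOM INSTANCES}

\subsection{Gaussian Width}

Our main tool limits how strongly a nearly optimal arm can correlate with independent noise. In the statement, $\F$ represents $\theta$ together with past data, and $s_i$ is the noise level of item $i$. The condition $s_i^2q_i\le a$ says that the noise is no larger than what remains after about $1/a$ pulls of arms distributed like $x$.

\begin{theorem}\label{thm:width}
Let $\theta$ be $\phi$-smooth and measurable with respect to a $\sigma$-field $\F$, and let $g\sim\cN(0,I)$ be independent of $\F$. Let $x$ be any random element of $\X$, and put $q=\E[x\mid\F]$. Let $a\in(0,1]$, and let $s\in[0,1]^d$ be $\F$-measurable with $s_i^2q_i\le a$ for all $i$. Then, for every $\epsilon\ge\max\{\E\Delta_x,a\}$,
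\[
\E\big[x^\top(s\circ g)\big]\le c\,\sqrt{a\,\epsilon\,\phi\,d}\;\log^{5/2}(ed/a).
\]
\end{theorem}

By the inequality of arithmetic and geometric means, it follows that for every $\alpha\in(0,1]$,
\begin{equation}\label{eq:additive}
\E\big[x^\top(s\circ g)\big]\le\alpha\,\E\Delta_x+\frac{c\,a\,\phi\,d}{\alpha}\log^5(ed/a).
\end{equation}
It matters that $s$ may depend on $\theta$ in an arbitrary way, since an adaptive policy chooses its design after learning about $\theta$. The theorem has the following geometric consequence.

\begin{corollary}\label{cor:width}
If $\theta$ is $\phi$-smooth, then for every $\X$ and every $\epsilon\ge1/d$,
\[
\Big(\E\sqrt{\gamma(\X_\epsilon)}\Big)^2\le c\,\epsilon\,\phi\,d\,\log^5(ed).
\]
\end{corollary}

An epoch of a design-based algorithm at accuracy $\epsilon$ takes about $\gamma(\X_\epsilon)/\epsilon^2$ pulls and incurs regret about $\gamma(\X_\epsilon)/\epsilon$. Corollary~\ref{cor:width} explains why each epoch should cost only $\tilO(\phi d)$.

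\textbf{Key Theoretical Tools:} The proof, given in Appendix~\ref{app:width}, has three steps. We first strengthen the isolation lemma of \citet{mulmuley1987} and \citet{beier2006} to a bound on the entropy of a near-optimal solution on any fixed set of items. This bound does not improve for items that are rarely selected, although those items carry the most noise. To recover the missing factor for items with $q_i\approx1/K$, we apply the bound to the \emph{union of $K$ independent copies} of $x$. The conclusion is that these items can be predicted well from a small random sample of them. Finally, we chain over the size of the sample to turn predictability into a bound on the width.

\subsection{Main Regret Bounds}

For the prior $\cN(\mu,\sigma^2I)$, define
\[
W=\frac{1}{\sigma^2}\,\E\big[x_*^\top(\theta-\mu)\big].
\]
When $\mu=0$ this equals $w(\X)/\sigma$. For general $\mu$ it is a width of $\X$ localized at $\mu$.

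\begin{theorem}\label{thm:exact}
Fix $\X$, $\mu$ and $\sigma\in(0,1]$, and let $\theta\sim\cN(\mu,\sigma^2I)$. As $T\to\infty$, both $\BR_T^*$ and the Bayes regret of Thompson sampling are
\[
\Big(\frac12+o(1)\Big)\,W\log^2T .
\]
In particular, under the prior $\cN(0,I)$ both are $(\frac12+o(1))\,w(\X)\log^2T$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The width arises as follows. The Bayes regret is dominated by instances on which the two best arms are nearly tied, and the cost of resolving such a tie is proportional to the number of items in the second arm that are not in the first. Gaussian integration by parts shows that the density of ties, weighted by this number, is exactly $W$.

The $o(1)$ term in Theorem~\ref{thm:exact} depends on $\X$, $\mu$ and $\sigma$. Our next result holds uniformly and from the first round.

\begin{theorem}\label{thm:ts}
Let $\theta\sim\cN(\mu,\sigma^2I)$ with $\sigma\in(0,1]$. For every $\X$, $\mu$ and $T$, Thompson sampling satisfies
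\[
\E\Delta_{x_T}\le\frac{c\,d\log^5(edT)}{\sigma T},\qquad \BR_T\le\frac{c\,d}{\sigma}\log^6(edT).
\]
\end{theorem}

The proof is in Appendix~\ref{app:regret}. By Proposition~\ref{prop:lower}, the bound on $\BR_T$ is optimal up to logarithms when $\mu=0$, $T\ge\sigma^{-2}$ and $w(\X)$ is of order $d$.

\subsection{Experimental Design Without a Prior}

Theorem~\ref{thm:ts} requires Thompson sampling to use the true prior. Algorithm~\ref{alg} removes this requirement. Like the RegretMED algorithm of \citet{wagenmaker2021}, it works in epochs and chooses each design by weighing estimated regret against a Gaussian width. We add the two terms in one unconstrained objective and analyze the result in expectation, with no confidence intervals. The bonus $b$ accounts for items that the design may never observe. This avoids an initial pass over all items, which could itself cost order $dk$.

\begin{algorithm}[ht]
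\caption{Width-Penalized Design}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a linear maximization oracle for $\X$
\State $\hat\theta_0\gets0$
\For{$\ell=1,2,\dots$}
\State $n\gets2^\ell$. Define $s(q)_i=(1+nq_i)^{-1/2}$ and $b(q)_i=9\log(en)/(1+nq_i)$
\State Find a distribution $\lambda_\ell$ on $\X$ whose mean $q_\ell$ minimizes over $\conv(\X)$, up to expected error $1/n$,
\[
J_\ell(q)=\E_g\,h\Big(\hat\theta_{\ell-1}+64\big(s(q)\circ g+b(q)\big)\Big)-q^\top\hat\theta_{\ell-1}
\]
\State Pull $n$ arms drawn independently from $\lambda_\ell$. Let $N_i$ be the number that contain item $i$
\State Set $\hat\theta_{\ell,i}$ to the mean of these $N_i$ observations if $N_i\ge(1+nq_{\ell,i})/4$, and to $0$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
Let $\theta\in[-1,1]^d$ be $\phi$-smooth. For every $\X$ and $T$, Algorithm~\ref{alg} satisfies
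\[
\E\Delta_{x_T}\le\frac{c\,\phi\,d\log^5(edT)}{T},\qquad \BR_T\le c\,\phi\,d\,\log^6(edT).
\]
\end{theorem}

The algorithm does not know $\phi$, $T$ or the law of $\theta$. Proposition~\ref{prop:lower}(ii) shows that its dependence on $\phi$ and $d$ is optimal up to logarithms, even among policies that know the law. The proof is in Appendix~\ref{app:regret}.

\subsection{Pure Exploration with Semi-Bandit Feedback}

Theorems~\ref{thm:ts} and~\ref{thm:free} control the last arm pulled as well as the cumulative regret. Recommending that arm gives expected gap at most $\epsilon$ after $\tilO(d/(\sigma\epsilon))$ rounds and $\tilO(\phi d/\epsilon)$ rounds, respectively. For comparison, the worst-case guarantee of the best fixed design is of order $\gamma(\X)/\epsilon^2$ rounds.

\subsection{Optimization}

Although $\lambda_\ell$ ranges over exponentially many arms, the objective depends only on its mean and is smooth and convex in it.

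\begin{lemma}\label{lem:opt}
The design step of Algorithm~\ref{alg} can be carried out with $\poly(d,n)$ oracle calls, Gaussian samples and arithmetic operations. It returns $\lambda_\ell$ as an explicit mixture of $\poly(d,n)$ arms.
\end{lemma}

As in \citet{wagenmaker2021}, we use stochastic Frank--Wolfe. The details are in Appendix~\ref{app:comp}.

\section{DISCUSSION AND PRIOR ART}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
& Lower Bound & Prior Art & This Paper\\ \hline
Prior $\cN(0,I)$, $T\to\infty$ & $\frac12w(\X)\log^2T$ & exact constant for $k=1$ & $\frac12w(\X)\log^2T$\\ \hline
Thompson sampling, finite $T$ & $\Omega(d/\sigma)$ & $\tilO(\sqrt{dkT})$ & $\tilO(d/\sigma)$\\ \hline
Unknown $\phi$-smooth law, finite $T$ & $\Omega(\phi d)$ & $\tilO(\phi dk)$ & $\tilO(\phi d)$\\ \hline
\end{tabular}
\caption{Bayes regret with semi-bandit feedback. The first row holds for every arm set. The other lower bounds hold on the hypercube, for $T\ge\sigma^{-2}$ and $T\ge\phi^2$. The earlier finite-time bounds were stated for bounded rewards.}
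\end{table}

\textbf{Gaussian Width in Bandits:} \citet{katz2020} used the Gaussian width for pure exploration, and \citet{wagenmaker2021} brought it to regret minimization. For $\epsilon$-best arm identification with bandit feedback, \citet{maiti2026} proved that the width under an optimal design is necessary for non-adaptive algorithms, and found an arm set on which adaptive algorithms do polynomially better. Theorem~\ref{thm:exact} concerns the average case and the ordinary width $w(\X)$. There the characterization is exact and covers all adaptive policies.

\textbf{Combinatorial Semi-Bandits:} \citet{kveton2015} bound the regret of CombUCB1 by $O(\sum_ik\log T/\Delta_i+dk)$, where $\Delta_i$ is the smallest gap of an arm containing the suboptimal item $i$. Since $\P(0<\Delta_i\le\epsilon)\le\phi\epsilon$, truncating small gaps and averaging gives $\tilO(\phi dk)$. Polylogarithmic dependence on $T$ is therefore easy to obtain, and the content of Theorems~\ref{thm:ts} and~\ref{thm:free} is the dependence on the arm set. With independent noise, \citet{degenne2016}, \citet{perrault2020} and \citet{zhang2024} reduce the factor $k$ in the leading term to a polylogarithm, but their additive terms are at least polynomial in $k$.

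\textbf{Bayes Regret:} \citet{lai1987} found the optimal $\log^2T$ constant for multi-armed bandits and attained it with an upper confidence bound rule. Our lower bound follows his strategy of integrating a change-of-measure bound over small gaps. \citet{atsidakou2023} proved finite-time logarithmic Bayes regret bounds for BayesUCB, including a bound for linear bandits in terms of the inverse minimum gap, and left the extension to Thompson sampling open. For Thompson sampling in semi-bandits, the bounds of \citet{wen2015} and \citet{russo2016} grow like $\sqrt T$. We use the exchangeability of the true and sampled parameters, as in \citet{russo2014}. Our expression for the regret in Appendix~\ref{app:regret} is related to the Gaussian smoothing analysis of \citet{abernethy2014}.

\textbf{Optimism and Planning:} On a fixed instance, optimistic algorithms can be far from optimal because they neglect informative arms \citep{lattimore2017,wagenmaker2021}, and the same objection has been raised against Thompson sampling. Theorem~\ref{thm:exact} shows that, under our Gaussian priors, planning cannot improve the leading term of the average regret. This is so even when the prior is centered at one of those instances.

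\textbf{Smoothed Analysis and Entropy Methods:} Smoothed analysis is due to \citet{spielman2004}. In bandits it has been applied to perturbed contexts \citep{kannan2018}, whereas we perturb the mean rewards. Several ideas in Appendix~\ref{app:width} are borrowed. Conditional variances on a random sample of coordinates appear in the packing bound of \citet{haussler1995}. The integral formula for the entropy of such a sample is the area theorem of coding theory \citep{ashikhmin2004}. Chaining with information in place of covering numbers is due to \citet{asadi2018}. We have not seen Lemmas~\ref{lem:iso} and~\ref{lem:replica} elsewhere.

\textbf{Open Problems:} We have not optimized the powers of the logarithm. For a particular arm set with $w(\X)\ll d$, our finite-time upper and lower bounds do not meet, and it would be interesting to know when the limit of Theorem~\ref{thm:exact} takes over. Our proofs also rely on the noise being independent across items.

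\appendix

\section{Gaussian Width Results}\label{app:width}

We write $H$ for Shannon entropy and $\ent(p)$ for the entropy of a Bernoulli$(p)$ variable. Gibbs' inequality states that $H(Z)+\E f(Z)\le\log\sum_ze^{f(z)}$ for a finitely valued $Z$. For $\Lambda\ge0$ we have
\begin{equation}\label{eq:ent}
2p(1-p)\le\ent(p)\le2\Lambda\,p(1-p)+e^{-\Lambda}.
\end{equation}
The lower bound follows from $-\log p\ge1-p$. For the upper bound, Gibbs' inequality gives $\ent(p)\le\Lambda\min\{p,1-p\}+\log(1+e^{-\Lambda})$.

\begin{lemma}[Entropic isolation]\label{lem:iso}
Let $\theta$ be $\phi$-smooth. Let $x^1,\dots,x^K$ be random arms, jointly distributed with $\theta$ in any way, and let $u\in\{0,1\}^d$ be their union. For every fixed $S\subseteq[d]$ and $\beta>0$,
\[
H(u_S\mid\theta)\le\beta\sum_{j=1}^K\E\Delta_{x^j}+\frac{2\phi|S|}{\beta}.
\]
\end{lemma}

\begin{proof}
Relabel so that $S=\{1,\dots,m\}$. For $z\in\{0,1\}^m$, let $f(z)$ be the maximum of $\beta\sum_j\theta^\top y^j$ over all $K$-tuples of arms $y^1,\dots,y^K$ whose union restricts to $z$ on $S$. Put $f(z)=-\infty$ if there is no such tuple. Then $\max f=\beta Kh(\theta)$ and $f(u_S)\ge\max f-\beta\sum_j\Delta_{x^j}$. Gibbs' inequality, applied conditionally on $\theta$, gives
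\[
H(u_S\mid\theta)\le\beta\sum_j\E\Delta_{x^j}+\E\Big[\log\sum_ze^{f(z)}-\max_zf(z)\Big].
\]
We pass from the maximum to the sum one coordinate at a time. For $0\le l\le m$ let
\[
M_l=\max_{z_{l+1},\dots,z_m}\ \log\sum_{z_1,\dots,z_l}e^{f(z)},
\]
so that the bracket equals $M_m-M_0$. Fix $l\ge1$. Let $A_0$ and $A_1$ be defined like $M_{l-1}$, but with $z_l$ fixed to $0$ and to $1$. Then $M_{l-1}=\max\{A_0,A_1\}$ and $M_l\le\log(e^{A_0}+e^{A_1})$, so
\[
M_l-M_{l-1}\le e^{-|A_1-A_0|}.
\]
Whether $A_0$ or $A_1$ equals $-\infty$ does not depend on $\theta$, and in that case the right side is zero. Otherwise, fix all coordinates of $\theta$ except $\theta_l$. Tuples with $z_l=0$ do not use item $l$, so $A_0$ is constant. Tuples with $z_l=1$ use it at least once, so $A_1$ is continuous and increases in $\theta_l$ at rate at least $\beta$. Hence $|A_1-A_0|\ge\beta|\theta_l-\tau|$ for some $\tau$ that depends only on the other coordinates. By smoothness,
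\[
\E[M_l-M_{l-1}]\le\phi\int_{\mathbb{R}}e^{-\beta|r|}\,dr=\frac{2\phi}\beta .
\]
Summing over $l$ proves the lemma.
\end{proof}

For the next two lemmas, let $\theta,\F,g,x,q,\epsilon$ be as in Theorem~\ref{thm:width}. Let $I\subseteq[d]$ be an $\F$-measurable set and put $z=x\circ\one_I$. Let $U_1,\dots,U_d$ be independent uniform variables on $[0,1]$, independent of everything else, and let $S_\rho=\{i:U_i\le\rho\}$. For $\rho\in[0,1]$ define
\[
m_{i,\rho}=\P\big(z_i=1\mid\F,\ S_\rho\setminus\{i\},\ z_{S_\rho\setminus\{i\}}\big),\qquad V(\rho)=\sum_{i=1}^d\E\big[m_{i,\rho}(1-m_{i,\rho})\big].
\]
Thus $V(\rho)$ is the total squared error in predicting each coordinate of $z$ from a random sample of the others. Note that $m_{i,\rho}$ is independent of $U_i$.

\begin{lemma}[Rare items are predictable]\label{lem:replica}
Let $K\ge1$ be an integer and suppose that $q_i\le1/K$ for all $i\in I$. Then $V(\rho)\le11\sqrt{\epsilon\phi d/(K\rho)}$ for all $\rho\in(0,1]$.
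\end{lemma}

\begin{proof}
Draw $x^1,\dots,x^K$ independently from the conditional law of $x$ given $\F$, independently of $U$. Each has expected gap at most $\epsilon$. Let $u$ be their union, and write $z^j=x^j\circ\one_I$, $\bar u=u\circ\one_I$ and $S=S_\rho$. The set $S$ is independent of $(\theta,u)$, so we may apply Lemma~\ref{lem:iso} to each value of $S$ and average. Since $\E|S|=\rho d$, optimizing $\beta$ gives
\begin{equation}\label{eq:up}
H(\bar u_S\mid\F,S)\le H(u_S\mid\F,S)\le H(u_S\mid\theta,S)\le2\sqrt{2K\epsilon\phi\rho d}.
\end{equation}

Let $m_i^j$ be the analogue of $m_{i,\rho}$ for $z^j$. By the chain rule, $H(\bar u_S\mid\F,S)$ is the expected sum over $i\in S$ of the entropy of $\bar u_i$ given the preceding coordinates in $S$. Each term can only decrease if we condition on all of $z^1_{S\setminus\{i\}},\dots,z^K_{S\setminus\{i\}}$. Under this conditioning the $z_i^j$ are independent, and $\bar u_i=0$ with probability $P_i=\prod_j(1-m_i^j)$. By \eqref{eq:ent} and the independence of $P_i$ and $U_i$,
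\[
H(\bar u_S\mid\F,S)\ge2\rho\sum_i\E[P_i(1-P_i)].
\]
The quantity $1-P_i$ is at least the probability that exactly one $z_i^j$ equals $1$. Therefore
\[
P_i(1-P_i)\ge\sum_{j=1}^Km_i^j(1-m_i^j)\prod_{l\ne j}(1-m_i^l)^2 .
\]
Given $(\F,S)$, the variables $m_i^1,\dots,m_i^K$ are independent with mean at most $1/K$. By Jensen's inequality each product has conditional mean at least $(1-1/K)^{2(K-1)}\ge e^{-2}$. (For $K=1$ the product is empty.) Hence $H(\bar u_S\mid\F,S)\ge2e^{-2}\rho K\,V(\rho)$. Comparing with \eqref{eq:up} and using $\sqrt2\,e^2\le11$ completes the proof.
\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Suppose that $V(\rho)\le B/\sqrt\rho$ for all $\rho\in(0,1]$, and let $\Lambda\ge1$ satisfy $de^{-\Lambda}\le B$. For every $\F$-measurable $r\in[0,1]^d$,
\[
\E\big[z^\top(r\circ g)\big]\le12\,B\sqrt\Lambda\,\log(ed).
\]
\end{lemma}

\begin{proof}
Let $\G_\rho=\sigma(\F,U,z_{S_\rho})$ and $Z_\rho=\E[z\mid\G_\rho]$. This is a martingale in $\rho$ with $Z_1=z$ and $Z_0=\E[z\mid\F]$, and
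\[
\E\|z-Z_\rho\|_2^2=(1-\rho)V(\rho)\le V(\rho).
\]
Reveal the coordinates of $z$ in increasing order of $U_i$. The chain rule and \eqref{eq:ent} give
\[
H(z_{S_\rho}\mid\F,U)=\int_0^\rho\sum_i\E\,\ent(m_{i,\rho'})\,d\rho'\le4\Lambda B\sqrt\rho+\rho\,de^{-\Lambda}\le5\Lambda B\sqrt\rho .
\]
If an event $A$ has probability $p>0$, then $\|\E[g\mid A]\|_2^2\le2\log(1/p)$. Indeed, with $y=\E[g\mid A]$, Jensen's inequality gives $e^{\|y\|^2}\le\E[e^{y^\top g}\mid A]\le e^{\|y\|^2/2}/p$. Since $g$ is independent of $(\F,U)$, we can apply this conditionally on $(\F,U)$ to each value of $z_{S_\rho}$. This yields
\[
\E\big\|\E[g\mid\G_\rho]\big\|_2^2\le2H(z_{S_\rho}\mid\F,U)\le10\Lambda B\sqrt\rho .
\]
For $\rho'<\rho$, the vector $r\circ(Z_\rho-Z_{\rho'})$ is $\G_\rho$-measurable and its expected squared norm is at most $V(\rho')$. By Cauchy--Schwarz,
\begin{equation}\label{eq:link}
\E\big[(Z_\rho-Z_{\rho'})^\top(r\circ g)\big]\le\big(10\Lambda B\sqrt\rho\;V(\rho')\big)^{1/2}.
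\end{equation}
We use \eqref{eq:link} along the sequence $1,\frac12,\dots,2^{-n},0$, where $n=\lceil\log_2d\rceil$. When $\rho'=\rho/2$ we have $\sqrt\rho\,V(\rho')\le\sqrt2B$. In the last step $\rho\le1/d$, so $S_\rho\setminus\{i\}$ is empty with probability at least $1/e$. Hence $V(0)\le eV(\rho)$ and $\sqrt\rho\,V(0)\le eB$. Each of the $n+1\le2\log(ed)$ steps therefore contributes at most $6B\sqrt\Lambda$. Finally, $\E[Z_0^\top(r\circ g)]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $L=\log(ed/a)$ and $J=\lceil\log_2(1/a)\rceil$. Partition the items into
\[
I_j=\{i:2^{-j-1}<q_i\le2^{-j}\}\quad(0\le j<J),\qquad I_J=\{i:q_i\le2^{-J}\}.
\]
Fix $j$ and put $K=2^j\le2/a$. On $I_j$ we have $s_i\le\sqrt{2aK}$. For $j<J$ this follows from $s_i^2q_i\le a$, and for $j=J$ from $s_i\le1$. Lemma~\ref{lem:replica} verifies the hypothesis of Lemma~\ref{lem:chain} for $I=I_j$ with $B=11\sqrt{\epsilon\phi d/K}$. Since $\epsilon\ge a$ and $\phi\ge1$, we have $B\ge a\ge de^{-L}$, so we may take $\Lambda=L$. Thus
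\[
\E\sum_{i\in I_j}s_ix_ig_i\le\sqrt{2aK}\cdot132\sqrt{\epsilon\phi d/K}\;L^{3/2}=132\sqrt{2a\epsilon\phi d}\;L^{3/2}.
\]
There are $J+1\le2L$ classes, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
For each nonempty $\Y\subseteq\X$, choose $q^0\in\conv(\Y)$ with $q_i^0\ge1/d$ on every item used by $\Y$. For $q\in\conv(\Y)$, set $s_i=(d(q_i+q_i^0))^{-1/2}$ on these items and $s_i=0$ elsewhere, and let $x=\argmax_{y\in\Y}y^\top(s\circ g)$. The maximizer is almost surely unique, so $q\mapsto\E x$ is continuous. By Brouwer's theorem it has a fixed point, and we select one for each $\Y$. At the fixed point $s_i\le1$ and $s_i^2q_i\le1/d$. The design $(q+q^0)/2$ shows that $\sqrt{\gamma(\Y)}\le\sqrt{2d}\;\E[x^\top(s\circ g)]$. Now take $\Y=\X_\epsilon$ and apply Theorem~\ref{thm:width} with $\F=\sigma(\theta)$ and $a=1/d$.
\end{proof}

\section{Regret Bound Proofs}\label{app:regret}

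\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Write $\E_t=\E[\,\cdot\mid\F_t]$, $r_t=\E\Delta_{x_t}$ and $q_t=\E_tx_t$. Given $\F_t$, the pairs $(\theta,x_*)$ and $(\tilde\theta_t,x_t)$ are independent and identically distributed.

\textbf{A formula for the regret:} Define
\[
Q_{t,i}=\frac{\theta_i-\hat\theta_{t,i}}{v_{t,i}}=\frac{\theta_i-\mu_i}{\sigma^2}-\sum_{u<t}x_{u,i}\eta_{u,i},\qquad\omega_{t,i}=\E_t[x_{*,i}Q_{t,i}].
\]
The posterior is a product measure and $x_{*,i}$ is nondecreasing in $\theta_i$, so $\omega_{t,i}\ge0$. Since $\E_t[x_t^\top\theta]=q_t^\top\hat\theta_t=\E_t[x_*^\top\hat\theta_t]$, we have
\begin{equation}\label{eq:rt}
r_t=\E\sum_iv_{t,i}\,\omega_{t,i},\qquad\text{and also}\qquad v_{t,i}\,\omega_{t,i}=\sqrt{v_{t,i}}\;\E_t[x_{t,i}g_{t,i}].
\end{equation}

\textbf{The decrease in one round:} We have $Q_{t+1,i}=Q_{t,i}-x_{t,i}\eta_{t,i}$ and $v_{t+1,i}=v_{t,i}-x_{t,i}v_{t,i}^2/(1+v_{t,i})$. The noise $\eta_t$ is centered and independent of $(\F_t,x_t,\theta)$, and $x_t$ is independent of $\theta$ given $\F_t$. Therefore
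\[
r_{t+1}=\sum_i\E[v_{t+1,i}\,x_{*,i}\,Q_{t+1,i}]=\sum_i\E\big[\E_t[v_{t+1,i}]\;\omega_{t,i}\big].
\]
As $v_{t,i}\le1$, this gives
\begin{equation}\label{eq:drop}
r_t-r_{t+1}\ge\frac12\,\E\sum_iq_{t,i}\,v_{t,i}^2\,\omega_{t,i}.
\end{equation}

\textbf{The recursion:} For $t\le T$, put $n=t+7$ and $a=8/n\in[1/T,1]$. We split the sum in \eqref{eq:rt} in two. By \eqref{eq:drop}, the items with $q_{t,i}v_{t,i}>a$ contribute at most $(2/a)(r_t-r_{t+1})$. The other items contribute $\E[x_t^\top(s\circ g_t)]$, where $s_i=\sqrt{v_{t,i}}\,\one\{q_{t,i}v_{t,i}\le a\}$. We apply \eqref{eq:additive} to this term with $\F=\sigma(\F_t,\theta)$ and $\alpha=\frac12$. This is valid because $g_t$ is independent of $\F$ and $\E[x_t\mid\F]=q_t$. With $A=c\,(d/\sigma)\log^5(edT)$ for a large enough $c\ge1$, we obtain
\[
r_t\le\frac{r_t}2+\frac{Aa}2+\frac2a(r_t-r_{t+1}),\qquad\text{that is,}\qquad r_{t+1}\le\Big(1-\frac2n\Big)r_t+\frac{16A}{n^2}.
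\]
Initially $r_1\le\sigma d\le16A/8$. If $r_t\le16A/n$, then $r_{t+1}\le16A(n-1)/n^2\le16A/(n+1)$. Hence $r_t\le16A/(t+7)$ for all $t\le T$, which implies both claims.
\end{proof}

For the next proof we record two facts about the function
\[
\Phi(m,r)=\E\,h(m+r\circ g),\qquad m\in\mathbb{R}^d,\ r\in[0,\infty)^d .
\]
It is jointly convex, because $h$ is convex. It is also nondecreasing in every coordinate. For $m_i$ this holds because arms are nonnegative, and for $r_i$ because the expression is even and convex in $r_i$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We measure the quality of an estimate by
\[
\err_\ell=\max_{x\in\X}\big\{|(x-x_*)^\top(\hat\theta_\ell-\theta)|-\Delta_x/2\big\}\ge0 .
\]
Note that $\err_0\le d$. Fix an epoch $\ell$ that begins by time $T$, so that $n=2^\ell\le2T$. Abbreviate $\hat\theta=\hat\theta_{\ell-1}$, $\err=\err_{\ell-1}$ and $J=J_\ell$. For $q\in\conv(\X)$ let $\hat\Delta_q=h(\hat\theta)-q^\top\hat\theta$. For every arm $x$, the number $(x_*-x)^\top\hat\theta$ lies between $\Delta_x/2-\err$ and $3\Delta_x/2+\err$. In particular $0\le\hat\Delta_{x_*}\le\err$, and so
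\begin{equation}\label{eq:gaps}
\Delta_x\le2\hat\Delta_x+2\,\err,\qquad\hat\Delta_x\le2\Delta_x+2\,\err .
\end{equation}
The objective splits into two nonnegative terms:
\[
J(q)=\hat\Delta_q+\Psi(q),\qquad\Psi(q)=\E_g\max_{x\in\X}\big\{64\,x^\top(s(q)\circ g+b(q))-\hat\Delta_x\big\}.
\]
Below, $A=c\,\phi\,d\log^5(edT)\ge d$ for a large enough $c$.

\textbf{A good design exists:} For $q\in\conv(\X)$, let $x(q,g)$ be the almost surely unique maximizer in $\Psi(q)$. The map $q\mapsto\E_gx(q,g)$ is continuous, jointly with $\hat\theta$, so it has a fixed point. Let $q^\circ$ be the lexicographically first fixed point, which is a measurable function of $\hat\theta$, and let $x=x(q^\circ,g)$. Since $\E_g\hat\Delta_x=\hat\Delta_{q^\circ}$,
\[
J(q^\circ)=64\,\E_g\big[x^\top(s(q^\circ)\circ g)\big]+64\,b(q^\circ)^\top q^\circ .
\]
This is bounded by a deterministic constant. We have $s(q^\circ)_i^2q^\circ_i\le1/n$ and $b(q^\circ)^\top q^\circ\le9d\log(en)/n$. By \eqref{eq:gaps}, $\E\Delta_x\le2\E J(q^\circ)+2\E\,\err$. Applying \eqref{eq:additive} with $\F=\sigma(\theta,\hat\theta)$, $a=1/n$ and $\alpha=1/256$ gives
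\[
\E J(q^\circ)\le\tfrac12\E J(q^\circ)+\tfrac12\E\,\err+\frac{A}{4n}.
\]
Rearranging and adding the optimization error, we obtain
\begin{equation}\label{eq:J}
\E J(q_\ell)\le\E\,\err+A/n .
\end{equation}

\textbf{Estimation error:} Write $s$, $b$ and $\Psi$ for their values at $q_\ell$. Call item $i$ \emph{missed} if $N_i<(1+nq_{\ell,i})/4$. If $nq_{\ell,i}<8\log(en)$, then $b_i\ge1$. Otherwise, a Chernoff bound shows that $i$ is missed with probability at most $e^{-nq_{\ell,i}/8}\le1/n$. Hence $\one\{i\text{ missed}\}\le b_i+\zeta_i$ for indicators $\zeta_i$ with $\E\sum_i\zeta_i\le d/n$.

Let $\xi$ equal $\hat\theta_\ell-\theta$ on the items that are not missed, and zero on the others. On missed items the estimation error is at most $1$. Therefore
\[
\err_\ell\le\max_x\big\{|(x-x_*)^\top\xi|-\Delta_x/4\big\}+\max_x\big\{(x+x_*)^\top b-\Delta_x/4\big\}+\sum_i\zeta_i .
\]
Condition on $\theta$, the past, the design and the arms pulled in this epoch. The $\xi_i$ are then independent centered Gaussians with standard deviations at most $2s_i$. The first maximum is at most the sum of its two one-sided versions, as both are nonnegative. By symmetry of $\xi$, monotonicity of $\Phi$ and $\Delta_x/4\ge(\hat\Delta_x-2\,\err)/32$, its conditional mean is at most
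\[
2\,\E_g\max_x\big\{2x^\top(s\circ g)-\Delta_x/4\big\}\le\tfrac4{64}(\Psi+2\,\err).
\]
By $\Delta_x/4\ge(\hat\Delta_x-2\,\err)/64$ and Jensen's inequality, the second maximum is at most
\[
2\max_x\big\{x^\top b-\Delta_x/4\big\}\le\tfrac2{64}(\Psi+2\,\err).
\]
Using $\Psi\le J(q_\ell)$ and \eqref{eq:J}, we conclude that
\[
\E\,\err_\ell\le\tfrac{18}{64}\,\E\,\err_{\ell-1}+2A/2^\ell .
\]
By induction, $\E\,\err_\ell\le5A/2^\ell$.

\textbf{Bounding the regret:} By \eqref{eq:gaps} and \eqref{eq:J}, each pull in epoch $\ell$ has expected gap at most $2\E J(q_\ell)+2\E\,\err_{\ell-1}\le42A/n$. Every round $t$ of this epoch satisfies $t\le2n$. Hence $\E\Delta_{x_t}\le84A/t$ for all $t\le T$, which implies both claims.
\end{proof}

\section{Proof of the Exact Constant}\label{app:exact}

In this appendix $\theta\sim\cN(\mu,\sigma^2I)$, and implied constants may depend on $\X$, $\mu$ and $\sigma$. Let $y_*$ be the second best arm, $\Delta$ its gap, and $k_*=|y_*\setminus x_*|$. Let $\Delta'$ be the gap of the third best arm, with $\Delta'=\infty$ if there is none. We write $\E_\theta$ and $\P_\theta$ for conditioning on $\theta$. For a given policy, $R(\theta)=\E_\theta\sum_{t\le T}\Delta_{x_t}$, and $M$ is the number of rounds with $x_t\ne x_*$. Thus $\Delta\,\E_\theta M\le R(\theta)$.

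\begin{lemma}\label{lem:ties}
We have $W>0$. For $\epsilon\in(0,1]$,
\[
\P(\Delta\le\epsilon)=O(\epsilon),\qquad\P(\Delta'\le\epsilon)=O(\epsilon^2),\qquad\E\big[k_*\one\{\Delta\le\epsilon\}\big]=W\epsilon+O(\epsilon^2).
\]
\end{lemma}

\begin{proof}
For distinct arms $x,y$, the variable $(x-y)^\top\theta$ has a bounded density. No three points of $\{0,1\}^d$ are collinear, so for distinct arms $x,y,z$ the pair $((x-y)^\top\theta,(x-z)^\top\theta)$ has a bounded density in the plane. Union bounds give the first two claims.

Items that belong to all arms or to none contribute nothing to $k_*$ or to $W$, and we omit them. For any other item $i$ there is a finite threshold $\tau_i$, depending only on the other coordinates, such that $x_{*,i}=\one\{\theta_i>\tau_i\}$ almost surely. When $\theta_i<\tau_i$, the smallest gap of an arm containing $i$ is $\tau_i-\theta_i$. On the event $\{\Delta'>\epsilon\}$ we therefore have
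\[
k_*\one\{\Delta\le\epsilon\}=\sum_i\one\{0<\tau_i-\theta_i\le\epsilon\}.
\]
Both sides are always at most $d$. Let $p_i$ be the density of $\cN(\mu_i,\sigma^2)$, which is Lipschitz. It follows that
\[
\E\big[k_*\one\{\Delta\le\epsilon\}\big]=\epsilon\sum_i\E\,p_i(\tau_i)+O(\epsilon^2).
\]
Finally, $\int_\tau^\infty(r-\mu_i)p_i(r)\,dr=\sigma^2p_i(\tau)$. Hence $\E\,p_i(\tau_i)=\sigma^{-2}\E[x_{*,i}(\theta_i-\mu_i)]$, and these positive numbers sum to $W$.
\end{proof}

\subsection{Upper Bound for Thompson Sampling}

\textbf{Step 1: Symmetrization.} Let $N_t(x)$ be the number of pulls of arm $x$ before round $t$. Exchanging $\theta$ and $\tilde\theta_t$ conditionally on $\F_t$ gives
\[
\E\big[\Delta_{x_t}\one\{N_t(x_t)>N_t(x_*)\}\big]=\E\big[(x_t-x_*)^\top\tilde\theta_t\,\one\{N_t(x_t)<N_t(x_*)\}\big].
\]
Since $(x_t-x_*)^\top\tilde\theta_t\ge0$, it follows that $\BR_T\le\E\sum_{y\ne x_*}Y_y$, where
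\[
Y_y=\sum_{t=1}^T(y-x_*)^\top(\tilde\theta_t-\theta)\,\one\{x_t=y,\ N_t(y)\le N_t(x_*)\}.
\]
Thus we need only consider rounds in which the optimal arm has been pulled at least as often as the chosen arm. Every nonzero term of $Y_y$ is at least $\Delta_y$.

\textbf{Step 2: A crude bound.} Given $\F_t$, the vector $\tilde\theta_t-\theta$ has law $\cN(0,2\,\mathrm{diag}(v_t))$. Let $G$ be the event that $|\tilde\theta_{t,i}-\theta_i|\le4\sqrt{v_{t,i}\log T}$ for all $i$ and $t\le T$. Then $\P(G^c)\le2dT^{-3}$. Since $\sum_yY_y\le\sum_t\|\tilde\theta_t-\theta\|_1$, Cauchy--Schwarz shows that $G^c$ contributes $o(1)$.

Put $D=4d\sqrt{\log T}$. If $N_t(y)\le N_t(x_*)$, every item of $y\cup x_*$ has $v_{t,i}\le1/(1+N_t(y))$. So on $G$ the $n$th pull of $y$ contributes at most $D/\sqrt n$ to $Y_y$, and it contributes only if $n\le D^2/\Delta_y^2$. Hence
\begin{equation}\label{eq:crude}
Y_y\one_G\le2D\min\{\sqrt T,\ D/\Delta_y\}.
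\end{equation}
By Lemma~\ref{lem:ties}, $\E[1/\Delta']<\infty$, so the arms other than $y_*$ contribute $O(\log T)$ in total. By \eqref{eq:crude} and Lemma~\ref{lem:ties}, the arm $y_*$ also contributes $O(\log T)$ outside the set
\[
\Theta=\big\{\theta:\ T^{-1/2}<\Delta\le(1+\|\theta-\mu\|_\infty)^{-1}\big\}.
\]

\textbf{Step 3: The second best arm.} Fix $\theta\in\Theta$. All estimates in this step hold for large $T$, uniformly over $\Theta$. Let $\delta=(\log T)^{-1/8}$ and
\[
n_1=\frac{\sqrt{\log T}}{\Delta^2},\qquad n_2=\frac{2k_*\log(T\Delta^2)}{(1-\delta)^3\Delta^2},\qquad n_3=\frac{\log^2T}{\Delta^2}.
\]
Let $\calE$ be the event that, for every item and every $n\ge n_1$, the average of its first $n$ noise variables is at most $\delta\Delta/(2d)$ in absolute value. The maximal inequality for the exponential martingale gives
\[
\P_\theta(\calE^c)\le2d\exp\big(-n_1\delta^2\Delta^2/(8d^2)\big)=o(1).
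\]
On $\calE$, any item with $N_{t,i}\ge n_1$ satisfies
\[
|\hat\theta_{t,i}-\theta_i|\le\frac{\delta\Delta}{2d}+\frac{|\theta_i-\mu_i|}{\sigma^2n_1}\le\frac{\delta\Delta}{2d}+\frac{\Delta}{\sigma^2\sqrt{\log T}}\le\frac{\delta\Delta}d .
\]
Define $Z_t=(y_*-x_*)^\top\tilde\theta_t$ and
\[
\calE_t=\big\{n_1\le N_t(y_*)\le N_t(x_*),\ \ (x_*-y_*)^\top\hat\theta_t\ge(1-\delta)\Delta\big\}.
\]
With $\theta$ fixed, $\calE_t$ is determined by $\F_t$. On $\calE$, its second condition follows from its first. On $G$, the pulls with $N_t(y_*)<n_1$ contribute at most $2D\sqrt{2n_1}=o(\log T)/\Delta$. Using \eqref{eq:crude} on $\calE^c$, we obtain
\begin{equation}\label{eq:main}
\E_\theta[Y_{y_*}\one_G]\le\frac{o(\log T)}\Delta+\E_\theta\sum_t\one_{\calE_t}(Z_t)_++\Delta\,\E_\theta\sum_t\one_{\calE_t}\one\{x_t=y_*\}.
\end{equation}

On $\calE_t$, the conditional law of $Z_t$ is Gaussian with mean at most $-(1-\delta)\Delta$ and variance $\nu_t^2\le d/n_1$. A Gaussian $Z$ with nonpositive mean and variance $\nu^2$ satisfies $\E Z_+\le\nu\,\P(Z>0)$. Moreover $\nu_t\le\delta\Delta$, and $Z_t>0$ implies $x_t\ne x_*$. So the middle term of \eqref{eq:main} is at most $\delta\Delta\,\E_\theta M\le\delta R(\theta)$.

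For the last term, $x_t=y_*$ requires $Z_t\ge0$. On $\calE_t$ this has conditional probability at most $\exp(-(1-\delta)^2\Delta^2/(2\nu_t^2))$. We distinguish three kinds of rounds.
\begin{itemize}
\item Rounds with $N_t(y_*)\le n_2$ contain at most $n_2+1$ pulls of $y_*$.
\item There are at most $n_3+1+M$ rounds with $N_t(x_*)<n_3$. In each, the probability above is at most $\exp(-\sqrt{\log T}/(8d))$. These rounds contribute $o(1)/\Delta+o(1)R(\theta)$ to \eqref{eq:main}.
\item In the remaining rounds, bounding the items of $y_*\setminus x_*$ and of $x_*\setminus y_*$ separately gives
\[
\nu_t^2\le\frac{(1-\delta)^3\Delta^2}{2\log(T\Delta^2)}+\frac{d\,\Delta^2}{\log^2T}\le\frac{(1-\delta)^2\Delta^2}{2\log(T\Delta^2)}.
\]
The probability is then at most $1/(T\Delta^2)$, and these rounds contribute at most $1/\Delta$.
\end{itemize}
Altogether,
\begin{equation}\label{eq:pointwise}
\E_\theta[Y_{y_*}\one_G]\le(1+o(1))\,k_*f(\Delta)+\frac{o(\log T)}\Delta+o(1)R(\theta),\qquad f(\epsilon)=\frac{2\log(T\epsilon^2)}\epsilon .
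\end{equation}

\textbf{Step 4: Integration.} By Lemma~\ref{lem:ties}, $\E[\Delta^{-1}\one\{\Delta>T^{-1/2}\}]=O(\log T)$. On $[T^{-1/2},1]$ we have $|f'(\epsilon)|=O(\log T/\epsilon^2)$. Integration by parts and the third claim of Lemma~\ref{lem:ties} then give
\[
\E\big[k_*f(\Delta)\one\{T^{-1/2}<\Delta\le1\}\big]=W\int_{T^{-1/2}}^1f(\epsilon)\,d\epsilon+O(\log T)=\frac W2\log^2T+O(\log T).
\]
Integrating \eqref{eq:pointwise} over $\Theta$ yields $\BR_T\le(\frac12+o(1))W\log^2T+o(1)\BR_T$. Since $\BR_T$ is finite, the upper bound in Theorem~\ref{thm:exact} follows. \qed

\subsection{Lower Bound for All Policies}

Fix $\delta\in(0,1)$, on which implied constants may now depend. Consider any policy for horizon $T$. We may assume that $\BR_T\le W\log^2T$, since otherwise there is nothing to prove.

\textbf{Step 1: Change of measure.} For $\theta$ with $k_*\ge1$, define
\[
\theta'=\theta+\frac{(1+\delta)\Delta}{k_*}\,\one_{y_*\setminus x_*}.
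\]
Here and below, $x_*$, $y_*$, $k_*$, $\Delta$ and $M$ refer to $\theta$. Under $\theta'$ the arm $y_*$ beats $x_*$ by $\delta\Delta$. The altered items are observed only when $x_t\ne x_*$. By the chain rule for relative entropy, the laws of the history satisfy
\[
\mathrm{KL}(\P_\theta\,\|\,\P_{\theta'})\le\frac{(1+\delta)^2\Delta^2}{2k_*}\,\E_\theta M\le\frac{(1+\delta)^2\Delta}{2k_*}\,R(\theta).
\]
The Bretagnolle--Huber inequality \citep[Theorem~14.2]{lattimore2020} states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. For $A=\{M\ge T/2\}$, Markov's inequality bounds the left side by $2(R(\theta)+R(\theta'))/(\delta\Delta T)$. Hence
\begin{equation}\label{eq:bh}
R(\theta)\ge\frac{2k_*}{(1+\delta)^2\Delta}\,\log\frac{\delta\Delta T}{4(R(\theta)+R(\theta'))}.
\end{equation}

\textbf{Step 2: One range of gaps.} For $\epsilon\le1/\log T$, let
\[
A_\epsilon=\big\{\theta:\ \epsilon<\Delta\le(1+\delta)\epsilon,\ \ k_*\ge1,\ \ \|\theta-\mu\|_2\le1/\epsilon\big\}.
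\]
By Lemma~\ref{lem:ties} and the Gaussian tail bound, $\E[k_*\one_{A_\epsilon}]=W\delta\epsilon+O(\epsilon^2)$. For each fixed value of $(x_*,y_*)$, the map $\theta\mapsto\theta'$ is linear with determinant $-\delta$. It moves points of $A_\epsilon$ by at most $4\epsilon$, and so changes their prior density by a bounded factor. There are finitely many pairs of arms, so a change of variables gives
\[
\E[R(\theta')\one_{A_\epsilon}]=O(\BR_T)=O(\log^2T).
\]
Let $A_\epsilon'$ be the part of $A_\epsilon$ on which $R(\theta)+R(\theta')\le(\log^3T)/\epsilon$. By Markov's inequality, $\P(A_\epsilon\setminus A_\epsilon')=O(\epsilon/\log T)$. Therefore $\E[k_*\one_{A'_\epsilon}]=(1-o(1))W\delta\epsilon$, uniformly in $\epsilon$. By \eqref{eq:bh} and $R\ge0$,
\[
\E[R(\theta)\one_{A_\epsilon}]\ge(1-o(1))\,\frac{2W\delta}{(1+\delta)^3}\Big(\log\frac{\delta\epsilon^2T}{4\log^3T}\Big)_+ .
\]

\textbf{Step 3: Summation.} Take $\epsilon_j=(1+\delta)^{-j}/\log T$ for $j\ge1$. The sets $A_{\epsilon_j}$ are disjoint. With $\Lambda=\log(\delta T/(4\log^5T))=(1-o(1))\log T$, the logarithmic factors sum to
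\[
\sum_{j\ge1}\big(\Lambda-2j\log(1+\delta)\big)_+\ge\frac{\Lambda^2}{4\delta}-\Lambda .
\]
Thus $\BR_T\ge(1-o(1))\,W\log^2T/(2(1+\delta)^3)$, where the $o(1)$ term does not depend on the policy. Letting $T\to\infty$ and then $\delta\to0$ completes the proof of Theorem~\ref{thm:exact}. \qed

\section{Computational Complexity Results}\label{app:comp}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
We have $J(q)=\Phi(\hat\theta+64b(q),64s(q))-q^\top\hat\theta$. The function $\Phi$ is convex and coordinate-wise nondecreasing, and the coordinates of $b$ and $s$ are convex. So $J$ is convex.

Let $x$ be the arm maximizing $x^\top(m+r\circ g)$. Then $\partial\Phi/\partial m_i=\E x_i$ and $\partial\Phi/\partial r_i=\E[x_ig_i]$. Writing these as integrals against the density of $\cN(m,\mathrm{diag}(r)^2)$ and differentiating under the integral shows that all second partial derivatives of $\Phi$ are at most $c/\min_ir_i$ in absolute value. In our case $r_i\ge(1+n)^{-1/2}$, and the first two derivatives of $s$ and $b$ are bounded by $\poly(n)$. Hence $\nabla J$ is $\beta$-Lipschitz with $\beta=\poly(d,n)$. The same formulas show that one oracle call yields an unbiased estimate of $\nabla J(q)$ with variance $\poly(d,n)$.

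We run stochastic Frank--Wolfe \citep[see][]{hazan2016} from any arm $q^0$. At step $j\ge0$, average $\poly(d,n)$ such estimates to get $\hat\nabla_j$ with $\E\|\hat\nabla_j-\nabla J(q^j)\|_2\le1/(2n\sqrt d)$. Let $y^j$ be an arm minimizing $y^\top\hat\nabla_j$, and set $q^{j+1}=(1-\alpha_j)q^j+\alpha_jy^j$ with $\alpha_j=2/(j+2)$. The diameter of $\conv(\X)$ is at most $\sqrt d$, so $\varepsilon_j=\E[J(q^j)-\min J]$ satisfies
\[
\varepsilon_{j+1}\le(1-\alpha_j)\varepsilon_j+\frac{\alpha_j}{2n}+\frac{\alpha_j^2\beta d}2 .
\]
By induction, $\varepsilon_j\le2\beta d/(j+2)+1/(2n)$ for $j\ge1$. After $\lceil4\beta dn\rceil$ steps the expected error is at most $1/n$, and the iterate is an explicit mixture of the arms $y^j$.
\end{proof}

\section{Finite-Time Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In both parts we reveal the whole vector $\theta+\eta_t$ after each round, which can only help the agent.

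(i) The posterior mean $m_t$ before round $t$ has law $\cN(0,\sigma^2\alpha_tI)$, where $\alpha_t=(t-1)\sigma^2/(1+(t-1)\sigma^2)$. Hence $\E[x_t^\top\theta]=\E[x_t^\top m_t]\le\sigma\sqrt{\alpha_t}\,w(\X)$, and
\[
\E\Delta_{x_t}\ge\sigma w(\X)(1-\sqrt{\alpha_t})\ge\frac{\sigma\,w(\X)}{2(1+(t-1)\sigma^2)}.
\]
Comparing the sum over $t$ with an integral gives the claim.

(ii) On the hypercube, item $i$ costs $|\theta_i|$ whenever $x_{t,i}\ne\one\{\theta_i>0\}$. Given $|\theta_i|$ and $t-1\le\phi^2$ observations, any guess of the sign is wrong with probability at least $\P(\cN(0,1)>|\theta_i|\sqrt{t-1})\ge\P(\cN(0,1)>\frac12)\ge0.3$. Since $\E|\theta_i|=1/(4\phi)$, each of the first $\lceil\phi^2\rceil$ rounds costs at least $d/(14\phi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bandit}]
Before round $t$ the posterior covariance is $(I+\sum_{u<t}x_ux_u^\top)^{-1}$, which has trace at least $d-(t-1)$. The posterior mean $m_t$ therefore satisfies $\E m_t=0$ and $\E\|m_t\|_2^2\le t-1$. It follows that
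\[
\E[x_t^\top\theta]=\E\big[(x_t-\tfrac12\one)^\top m_t\big]\le\tfrac12\sqrt{d(t-1)} .
\]
Each of the first $\lceil d/4\rceil$ rounds thus costs at least $d/\sqrt{2\pi}-d/4\ge0.14\,d$.
\end{proof}

\end{document}
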